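# Minimax estimation of the diffusion coefficient when the missing data depend on the path

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion process is recorded at $m$ equispaced times. Up to $k$ of the values are then withheld by a mechanism which may depend in any way on the whole path. We find the minimax rate for the diffusion coefficient, up to constants and for every $k<m$, when this coefficient is deterministic and bounded above and below, and the drift satisfies an exponential moment condition. For a constant coefficient the rate is
$$m^{-1/2}+\frac{\log(m/(m-k))}{\log(2+k^2/m)}.$$
Consistent estimation is thus possible exactly when $m^{1-o(1)}$ values remain. For a time dependent coefficient in a ball of $B^s_{p,\lambda}$, with $s>1$ and $1<p<\infty$, we also find the exact rate in $L^p$. It is the classical $m^{-s/(1+2s)}$ if and only if $k=\mathrm O(m^{(s+1/p)/(1+2s)}\log m)$.

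*Keywords:* Minimax estimation; Diffusion processes; Irregular sampling schemes; Data missing not at random; Couplings; Lipschitz extension; Besov spaces

## 1. Introduction

### 1.1. Estimating the diffusion coefficient from incomplete records

Consider the model
$$\mathrm dX_t=b_t(X_\cdot)\,\mathrm dt+\sigma(t)\,\mathrm dW_t,\qquad X_0=0,\quad 0\le t\le1,\tag{1.1}$$
where $W$ is a Brownian motion and both $b$ and $\sigma$ are unknown. Following Genon-Catalot, Laredo and Picard (1992), Hoffmann (1997) obtained the minimax rate $m^{-s/(1+2s)}$ for $\sigma^2$ over Besov balls, from $m$ irregularly spaced observations. Missing data were one of his motivations, and his condition B3 allows $\mathrm O(m^{s/(1+2s)})$ points to be omitted. These points are fixed in advance. We ask what can be learned about $\sigma$ when they are chosen by someone who has seen the path.

Path dependent sampling has mostly been studied for stopping times (Genon-Catalot and Jacod, 1994; Fukasawa, 2010; Li et al., 2014). Without this restriction the quadratic variation is unreliable: along suitable random partitions, that of a Brownian path can be any prescribed increasing process (Davis et al., 2018). Balka and Peres (2014) bound the dimension of the random sets on which a Brownian path is unusually smooth. Our problem is to measure the sets on which it looks like a Brownian path with another variance.

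For independent data, tampering with a proportion $\varepsilon$ of the sample causes an error of order $\varepsilon$, whatever the sample size (Huber, 1964; Chen et al., 2018). Ma et al. (2024) recover consistency for a Gaussian mean, at a logarithmic rate, when data are missing not at random but every value keeps some chance of being seen. Their gain comes from the tails of the distribution. We put no such restriction on the mechanism, and we know of no earlier minimax result for (1.1) in this setting.

### 1.2. Guidelines

The increments of $X$ are essentially independent, so one might expect an error of order $\varepsilon=k/m$ for a constant $\sigma$. The true error is smaller. If 99% of the values are withheld, it is still of order $1/\log m$. The reason is that a path displays its variance at every scale.

- To disguise $\sigma$ as $\sigma+\theta$, it is enough to redraw a proportion $\theta$ of the midpoint displacements in Lévy's construction and to withhold the values which have moved. Each dyadic scale costs a proportion $\theta$ of the remaining data. This gives the lower bounds.
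- For the upper bounds we must show that the same deletions cannot serve for many scales. We build a statistic which is Lipschitz for the Hamming distance, and whose mean reacts to $\sigma$ in proportion to the number of scales. Simply adding one statistic per scale does not achieve this, since one unusually large increment is felt at many scales. Instead we double the number of scales repeatedly. After each doubling we restrict the statistic to typical paths and extend it again as a Lipschitz function.

The extension formula is that of McShane (1934), and extension from a set of typical data is a known device in differential privacy (Kasiviswanathan et al., 2013). We also borrow the counting argument for mean porous sets (Koskela and Rohde, 1997), the passage from tests to estimators (Birgé, 1983), and the cosine statistic of Todorov and Tauchen (2012).

### 1.3. Contents

The assumptions and the sampling schemes are set out in Section 2. Section 3 states the lower bounds, constructs the estimators and states the matching upper bounds. Section 4 contains the proofs, except for two lemmas on Gaussian random walks which are proved in the appendix.

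## 2. Statistical model

### 2.1. Basic assumptions

Fix $1<p<\infty$, $s>1$ and $1\le\lambda\le\infty$.

**A0.** The drift is nonanticipative and (1.1) has a unique solution.

**A1.** The function $\sigma^2$ belongs to one of the two sets
$$V_0=\{\text{constants in }[1,4]\},\qquad V_s=\{f:\ 1\le f\le4,\ \|f\|_{B^s_{p,\lambda}([0,1])}\le M\},$$
where $M$ exceeds the norm of the constant function $2$.

**A2.** For fixed $\nu>0$ and $K\ge1$, we have $E_{\sigma,b}\exp\big(\nu\int_0^1b_t^2(X_\cdot)\sigma^{-2}(t)\,\mathrm dt\big)\le K$.

The letters $c$ and $C$ denote positive constants which may depend on $p,s,\lambda,M,\nu,K$, but never on $m$ or $k$.

We shall use some standard facts on Besov spaces (Triebel, 1983; DeVore and Lorentz, 1993). Put $s'=s-1/p$. The set $\{e^{-f/2}:f\in V_s\}$ is bounded in $B^s_{p,\infty}$, which is a Banach algebra. The set $V_s$ is bounded in $W^1_p$ and in $B^{s'}_{\infty,\infty}$. In particular its elements are uniformly Hölder of order $s'/(1+s')$. On any interval $I$, they are within uniform distance $C|I|^{s'}$ of a polynomial of degree at most $s$.

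Since all norms on these polynomials are equivalent, a difference $g$ of two elements of $V_s$ satisfies
$$\sup_I|g|\le C\Big(\frac1{|I|}\int_I|g|+|I|^{s'}\Big),\qquad \|g\|_\infty\le C\|g\|_p^{s'/s}.\tag{2.1}$$
The second inequality follows from the first with $|I|=1\wedge\|g\|_p^{1/s}$.

### 2.2. Sampling schemes

As in Hoffmann (1997), $m$ is a power of two, and we take $m\ge16$. The complete record is
$$\xi=\sqrt m\,(X_{i/m})_{1\le i\le m}.$$
Let $0\le k<m$. A *scheme with $k$ missing data* is a random set $S\subset\{1,\dots,m\}$ with $\#S\ge m-k$. Its conditional law given the path is arbitrary and unknown. We observe $S$ and $(\xi_i,\ i\in S)$. A *completion* is a vector $y\in\mathbb R^m$ such that $y_i=\xi_i$ for all $i\in S$.

The risk of an estimator is
$$R_{m,k}(\hat\sigma^2,V)=\sup E\int_0^1|\hat\sigma^2-\sigma^2|^p\,\mathrm dt,$$
where the supremum is over $\sigma^2\in V$, the drifts satisfying A0 and A2, and the schemes with $k$ missing data.

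We write $P_\sigma$ and $E_\sigma$ when $b=0$. If $\sigma$ is constant and $F$ is defined on $\mathbb R^n$, then $E_\sigma F$ is the mean of $F$ for a Gaussian random walk with $n$ steps of variance $\sigma^2$. We call $F$ *invariant* if it is unchanged when the same number is added to all coordinates. Under $P_\sigma$, invariant functions of disjoint blocks of consecutive coordinates are independent.

Finally, let $Q$ and $Q'$ be the laws of finitely many independent centred Gaussian variables, with standard deviations $a_i\ge1$ and $a_i'\ge1$. The Hellinger affinity of the $i$th factors is $(2a_ia_i'/(a_i^2+a_i'^2))^{1/2}\ge1-(a_i-a_i')^2/2$. Hence
$$\|Q-Q'\|_{TV}^2\le\int\big(\sqrt{\mathrm dQ}-\sqrt{\mathrm dQ'}\big)^2\le\sum_i(a_i-a_i')^2.\tag{2.2}$$

## 3. Main results

### 3.1. Lower bounds

Set $\varepsilon=k/m$ and $\Lambda=\log(m/(m-k))$, and define
$$\rho_0=m^{-1/2}+\frac{\Lambda}{\log(2+k^2/m)},\qquad \rho_s=m^{-s/(1+2s)}+\varepsilon^s+\Big(\frac{\varepsilon}{\log m}\Big)^{s/(s+1-1/p)}.$$

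**Proposition 1.** *Under A0–A2, there is a constant $C_1>0$ such that, for all $m$ and all $0\le k<m$,*
$$\inf_{\hat\sigma^2}R_{m,k}(\hat\sigma^2,V_0)\ge C_1\rho_0^p,\qquad \inf_{\hat\sigma^2}R_{m,k}(\hat\sigma^2,V_s)\ge C_1\rho_s^p,$$
*the infimum being taken over all estimators.*

### 3.2. Upper bounds

*Two lemmas on random walks.* For $x,y\in\mathbb R^n$ let
$$d(x,y)=\frac1n\sum_{i=1}^n\big(1\wedge|x_i-y_i|\big).$$
This distance is at most the proportion of coordinates where $x$ and $y$ differ. Let $\mathscr L_n$ be the set of invariant functions $F:\mathbb R^n\to[0,1]$ with $|F(x)-F(y)|\le d(x,y)$.

In both lemmas, $n\ge2$ is a power of two, $\sigma,\sigma'\in[1,2]$ are constants, and $\theta=|\sigma-\sigma'|$.

**Lemma 1.** *There is $F\in\mathscr L_n$ such that*
$$E_{\sigma'}F-E_\sigma F\ge c_1(1\wedge\theta\log n),$$
*where $c_1>0$ is an absolute constant.*

**Lemma 2.** *There are invariant lower semicontinuous functions $\Phi,\Phi':\mathbb R^n\to[0,1]$ such that*
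$$\frac1n\#\{i:x_i=y_i\}\le\Phi(x)+\Phi'(y)\quad\text{for all }x,y,\qquad E_\sigma\Phi+E_{\sigma'}\Phi'\le n^{-c_2\theta},$$
*where $c_2\in(0,\frac12]$ is an absolute constant.*

In particular, however the two walks are coupled, they coincide on average at no more than $n^{1-c_2\theta}$ times.

*Construction of the estimator on $V_0$.* Let $\Theta=(1+m^{-1/2}\mathbb Z)\cap[1,2]$. Take $a<a'$ in $\Theta$ with $\theta=a'-a=l/\sqrt m$ and $l\ge2$. Let $n$ be the largest power of two not exceeding $l$. Apply Lemma 2 to $(a,a')$, and put $\mu=n^{-c_2\theta}$.

Cut $x\in\mathbb R^m$ into $m/n$ blocks of length $n$. Let $G_{a,a'}$ be the set of $x$ for which the average of $\Phi$ over the blocks is at most $E_a\Phi+(\sqrt\mu-\mu)/2$. Define $G_{a',a}$ in the same way with $\Phi'$ and $E_{a'}$. For $a\in\Theta$ set
$$Z(a,x)=\max\big(\{1\}\cup\{\sqrt m\,|a-a'|:\ a'\in\Theta,\ \sqrt m\,|a-a'|\ge2,\ x\notin G_{a,a'}\}\big).$$

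Our estimator is $\hat\sigma_0^2=\hat a^2$, where $(\hat a,\hat y)$ minimizes $Z(a,y)$ over $a\in\Theta$ and all completions $y$. In case of a tie we take the smallest $a$. The sets $G_{a,a'}$ are closed, and coordinate projections of closed sets are Borel, so $\hat a$ is measurable.

*Construction of the estimator on $V_s$.* We may suppose that $m$ is large, and take $\hat\sigma_s^2=2$ otherwise. Put
$$r_0=m^{-s/(1+2s)},\qquad r_1=m^{-s'/(1+2s')},$$
and define $\eta$ by $r_0^{s'/s}=r_1m^{2\eta}$. Since $s'<s$, we have $\eta>0$.

1. Divide $[0,1]$ into dyadic cells $I$ of length $w_1\asymp m^{-1/(1+2s')}$, so that $w_1^{s'}\asymp(mw_1)^{-1/2}\asymp r_1$. Divide the indices in each cell into blocks $B$ of length $n$, the largest power of two not exceeding $m^\eta$. Pick an observation time $t_B$ in each block.

   By polynomial approximation, there is a set $V_I\subset V_s$ with at most $m^C$ elements such that each $f\in V_s$ is within $Cr_1$ of one of them, uniformly on $I$. For $\varphi,\varphi'\in V_I$, let $F_B$ be given by Lemma 1 with $\sigma^2=\varphi(t_B)$ and $\sigma'^2=\varphi'(t_B)$, and set
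$$T_{I,\varphi,\varphi'}(x)=\frac n{mw_1}\sum_{B\subset I}F_B(x_B).$$
   We call $(f,x)\in V_s\times\mathbb R^m$ *admissible* if $|T(x)-E_{\sqrt f}\,T|<\sqrt n\,r_1\log m$ for all these statistics $T$.

2. Let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree at most $s$ on dyadic cells of length $w_0\asymp m^{-1/(1+2s)}$. Put $Y_x(t)=\cos(x_i-x_{i-1})$ for $(i-1)/m<t\le i/m$, with $x_0=0$, and
$$\Delta(f,x)=\|\Pi Y_x-e^{-f/2}\|_p.$$

Among the admissible pairs $(f,y)$ in which $y$ is a completion, choose one, $(\hat\sigma_s^2,\hat y)$, which minimizes $\Delta$ to within $r_0$. If there is none, put $\hat\sigma_s^2=2$. When $V_s$ carries the uniform norm, admissibility is an open condition and $\Delta$ is continuous. The choice can therefore be made measurably in a countable dense set.

**Proposition 2.** *Under A0–A2, there is a constant $C_2$ such that, for all $m$ and all $0\le k<m$,*
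$$R_{m,k}(\hat\sigma_0^2,V_0)\le C_2\rho_0^p,\qquad R_{m,k}(\hat\sigma_s^2,V_s)\le C_2\rho_s^p.$$

Thus $\rho_0$ and $\rho_s$ are the minimax rates, and they are attained by estimators which do not depend on $k$. In particular:

- On $V_0$, the rate $m^{-1/2}$ holds if and only if $k=\mathrm O(\sqrt m)$. For a fixed proportion $\varepsilon\in(0,1)$ the rate is $1/\log m$. The minimax risk tends to zero if and only if $\log(m-k)/\log m\to1$.
- On $V_s$, the classical rate holds if and only if $k=\mathrm O(m^{(s+1/p)/(1+2s)}\log m)$. This is more than the number of omissions allowed by B3, although the omissions now depend on the path.

**Remark.** Suppose that, for a known $k\le m/4$, up to $k$ entries of $\xi$ at unknown positions are replaced by arbitrary numbers. The minimax rates are again $\rho_0$ and $\rho_s$. The couplings of Section 4.1 allow one record to be replaced by the other. For the upper bounds, call a completion any vector which differs from the data in at most $k$ places, and read Section 4.2 with $2k$ in place of $k$.

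We make no claim that the estimators can be computed quickly, or that the constants are sharp.

## 4. Proofs

### 4.1. Proof of Proposition 1

We take $b=0$ throughout.

• *Reduction to a coupling.* Suppose that the records $\xi$ and $\xi'$, for two coefficients $f,f'\in V$, can be coupled so that
$$P\big(\#\{i:\xi_i\ne\xi_i'\}\le k\big)\ge\tfrac12.\tag{4.1}$$
Let $S=\{i:\xi_i=\xi_i'\}$ on this event, and $S=\{1,\dots,m\}$ otherwise. The conditional laws of $S$ given $\xi$ and given $\xi'$ define two schemes with $k$ missing data. With probability at least $\frac12$ the two observations are identical, and one of the two errors is then at least $\|f-f'\|_p/2$. Hence every estimator satisfies
$$R_{m,k}(\hat\sigma^2,V)\ge2^{-p-2}\|f-f'\|_p^p.\tag{4.2}$$

• *Constant coefficients.* Take $\sigma=1$ and $\sigma'=1+\theta$, with $0<\theta\le1/144$. Let $m_0$ be the largest power of two not exceeding $m\wedge(4\theta)^{-2}$, and let
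$$J=\log_2(m/m_0)\le\log_2(2+32m\theta^2).$$
By (2.2), the two paths can be made to coincide at all times $i/m_0$ with probability at least $\frac34$.

We fill in the $J$ remaining dyadic levels by Lévy's construction. The midpoint displacements are independent, and we couple each pair of them maximally and independently. Each pair then differs with the same probability $\pi\le\theta$.

Starting from the $m_0$ initial intervals, give an interval its two halves as children if its two displacements are equal, and no children otherwise. This is a Galton–Watson process with offspring mean $2(1-\pi)$ and offspring variance $4\pi(1-\pi)$. The size $N$ of its $J$th generation satisfies
$$EN=m(1-\pi)^J,\qquad \operatorname{Var}\Big(\frac N{EN}\Big)\le\frac{2\pi}{m_0(1-2\pi)}\le4\theta.$$
If the paths coincide at the times $i/m_0$, they coincide at the right endpoints of these $N$ intervals. So (4.1) holds as soon as $P(N<m-k)\le\frac14$.

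For $\theta=m^{-1/2}/144$ we have $J=0$ and $N=m$. This gives the first term of $\rho_0$.

Now let $k\ge1$ and $\theta=c\Lambda/\log(2+k^2/m)$. The ratio $\Lambda/\log(2+k^2/m)$ is bounded, so $\theta\le1/144$ for small $c$. Moreover $m\theta^2\le Ck^2/m$, because $\Lambda\le2k/m$ when $k\le m/2$, and $m\le4k^2/m$ otherwise. Thus $J\le C\log(2+k^2/m)$, and $\theta J\le\Lambda/8$ for small $c$.

If $k\le m/2$, then $E(m-N)\le m\theta J\le k/4$, and Markov's inequality applies.

If $k>m/2$, then $EN\ge me^{-2\theta J}\ge me^{-\Lambda/4}$. Since $\Lambda>\log2$, this gives $m-k=me^{-\Lambda}\le\frac23EN$. By Chebyshev's inequality, $P(N<m-k)\le36\theta\le\frac14$.

In both cases (4.2) gives the second term of $\rho_0$.

• *Time dependent coefficients.* Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $0\le\psi\le1$.

The term $m^{-s/(1+2s)}$ is the usual bound for complete data (Hoffmann, 1997, Proposition 1). It follows from (2.2) and Assouad's lemma, applied to the functions $2+cw^s\sum_j\pm\psi(t/w-j)$ with $w\asymp m^{-1/(1+2s)}$.

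For the other terms, let $w\in[1/m,1]$ be a power of $\frac12$, and put
$$f=2,\qquad f'=2+\theta\psi(\cdot/w),\qquad\theta=cw^{s'}.$$
For small $c$, both functions lie in $V_s$ and $\theta\le\frac14$. Also $\|f-f'\|_p=c\|\psi\|_pw^s$.

Couple $X_w$ and $X'_w$ maximally, so that they differ with probability at most $\theta$. Use the same increments after time $w$. Inside $[0,w]$, draw the dyadic midpoints successively, each time by a maximal coupling of the two conditional laws given the endpoints.

Fix a dyadic interval. By (2.2), the two joint laws of its pair of half increments are at total variation distance at most $\theta$. By the triangle inequality, the conditional laws given the total increment are at mean distance at most $2\theta$. Hence the probability that the paths agree at both endpoints but not at the midpoint is at most $2\theta$.

On $\{X_w=X_w'\}$, a disagreement at time $i/m$ requires $i/m<w$. It also requires such a failure in one of at most $\log_2m$ intervals. The number $D$ of disagreements therefore satisfies $D\le mw$ on this event, and
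$$E\big(D\,1_{X_w=X'_w}\big)\le2\theta mw\log_2m.$$
So (4.1) holds if $w\le\varepsilon$, or if $8\theta w\log_2m\le\varepsilon$.

For small $c$, we may thus take for $w$ the largest power of $\frac12$ not exceeding $\varepsilon\vee(\varepsilon/\log m)^{1/(1+s')}$, and (4.2) gives the last two terms of $\rho_s$. If this maximum is below $1/m$, these terms are smaller than the first one. This proves Proposition 1. $\square$

### 4.2. Proof of Proposition 2

• *Removing the drift.* Under A0 and A2, the density $\mathrm dP_{\sigma,b}/\mathrm dP_\sigma$ is uniformly bounded in $L^{q'}(P_\sigma)$ for some $q'>1$ (Hoffmann, 1997, Lemma 2). With $q$ the conjugate exponent, every functional $U\ge0$ of the path satisfies
$$E_{\sigma,b}U\le C(E_\sigma U^q)^{1/q}.\tag{4.3}$$
We shall bound the errors, for all $S$ at once, by functionals of $\xi$. It is then enough to control all the moments of these functionals when $b=0$.

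• *Convergence of $\hat\sigma_0^2$.* Let $a,a'\in\Theta$ with $\theta=|a-a'|=l/\sqrt m$ and $l\ge2$. In the construction we have $\sqrt l\le n\le l$, $\mu\ge n^{-1/2}$ and $1-\sqrt\mu\ge c\theta$. Hoeffding's inequality gives
$$P_a(\xi\notin G_{a,a'})\le\exp\Big(-\frac m{2n}\,\mu(1-\sqrt\mu)^2\Big)\le\exp(-cl^2n^{-3/2})\le e^{-c\sqrt l}.$$
There are at most two points $a'$ for each $l$. Hence all the moments of $Z(a,\xi)$ under $P_a$ are bounded.

On the other hand, if $x\in G_{a,a'}$ and $y\in G_{a',a}$, averaging Lemma 2 over the blocks gives
$$\frac1m\#\{i:x_i=y_i\}\le\sqrt\mu\le\exp\Big(-\frac{c_2\,l\log l}{4\sqrt m}\Big).\tag{4.4}$$

Let $\sigma$ be the true value, and choose $a\in\Theta$ with $a\le\sigma<a+m^{-1/2}$. The likelihood ratio of $\xi$, for $\sigma$ against $a$, has second moment under $P_a$ equal to
$$\big(1-(\sigma^2/a^2-1)^2\big)^{-m/2}\le(1-9/m)^{-m/2}\le C.$$
So the moments of $Z(a,\xi)$ are also bounded under $P_\sigma$, and by (4.3) under $P_{\sigma,b}$.

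Put $l=\sqrt m\,|\hat a-a|$, and suppose that $l>Z(a,\xi)$. Since $\xi$ is a completion, we also have $l>Z(\hat a,\hat y)$. Therefore $\xi\in G_{a,\hat a}$ and $\hat y\in G_{\hat a,a}$. These two vectors agree in at least $me^{-\Lambda}$ places, so (4.4) gives $l\log l\le C\sqrt m\,\Lambda$. In all cases, then,
$$l\le Z(a,\xi)+C+\frac{C\sqrt m\,\Lambda}{\log(2+\sqrt m\,\Lambda)}.$$
As $\Lambda\ge k/m$, the denominator is at least $\frac12\log(2+k^2/m)$. The bound on $V_0$ follows.

• *Convergence of $\hat\sigma_s^2$: the stochastic terms.* Let $f=\sigma^2\in V_s$. Under $P_\sigma$, each statistic $T(\xi)$ is an average of $mw_1/n$ independent variables in $[0,1]$. By Hoeffding's inequality,
$$P_\sigma\big((f,\xi)\text{ is not admissible}\big)\le m^Ce^{-c\log^2m}.\tag{4.5}$$

Next, $E_\sigma Y_\xi=e^{-\bar f/2}$, where $\bar f$ is obtained by averaging $f$ over each sampling interval. We have $\|\bar f-f\|_p\le C/m$ and $\|\Pi e^{-f/2}-e^{-f/2}\|_p\le Cw_0^s$. The kernel of $\Pi$ is bounded by $C/w_0$ and vanishes between different cells, so $\Pi$ is bounded on $L^1$ and on $L^p$.

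For each $t$, the variable $\Pi(Y_\xi-E_\sigma Y_\xi)(t)$ is a sum of $mw_0$ independent centred terms bounded by $C/(mw_0)$. Since $w_0^s\asymp(mw_0)^{-1/2}\asymp r_0$, we obtain, for every $j\ge p$,
$$E_\sigma\Delta(f,\xi)^j\le C_jr_0^j.\tag{4.6}$$

The loss is bounded. By (4.3) and (4.5), we may therefore assume from now on that $(f,\xi)$ is admissible. The rest of the argument is deterministic. Put
$$g=\hat\sigma_s^2-f,\qquad r=\|g\|_p,\qquad H=\|g\|_\infty,\qquad\tau=r_1m^\eta=r_0^{s'/s}m^{-\eta}.$$

• *Small values of the error.* The vectors $\xi$ and $\hat y$ differ in at most $k$ places, so $v=\Pi(Y_{\hat y}-Y_\xi)$ satisfies $\|v\|_1\le C\varepsilon$. By the definition of the estimator,
$$e^{-\hat\sigma_s^2/2}-e^{-f/2}=u+v,\qquad\text{with }\|u\|_p\le2\Delta(f,\xi)+r_0.$$
Thus $|g|\le C(|u|+|v|)$. Separating the sets where $|v|\le|u|$ and where $|v|>|u|$, we get
$$\int_{|g|\le\tau}|g|^p\le C\|u\|_p^p+C\varepsilon\tau^{p-1}.\tag{4.7}$$

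• *Large values of the error.* For a cell $I$ of length $w_1$, let $\theta_I=\sup_I|g|$. Let $\varepsilon_I$ be the proportion of its indices at which $\xi$ and $\hat y$ differ, so that $\sum_Iw_1\varepsilon_I\le\varepsilon$. Choose $\varphi,\varphi'\in V_I$ within $Cr_1$ of $f$ and $\hat\sigma_s^2$ respectively, and let $T=T_{I,\varphi,\varphi'}$.

Since $n\le1/r_1$, an element of $V_s$ varies by at most $C(n/m)^{s'/(1+s')}\le Cr_1$ over a block. By (2.2), replacing $f$ by the constant $\varphi(t_B)$ changes the mean of $F_B$ by at most $C\sqrt n\,r_1$. The same holds for $\hat\sigma_s^2$ and $\varphi'(t_B)$. Both pairs $(f,\xi)$ and $(\hat\sigma_s^2,\hat y)$ are admissible, and $\log n\ge c\log m$. Lemma 1 therefore gives
$$\varepsilon_I\ge T(\hat y)-T(\xi)\ge\frac c{w_1}\int_I(1\wedge|g|\log m)-C\sqrt n\,r_1\log m.\tag{4.8}$$

Suppose that $\theta_I>\tau$. Since $r_1=\mathrm o(\tau)$, (2.1) gives $w_1^{-1}\int_I|g|\ge c\theta_I$ for large $m$. On $I$ we have, by concavity,
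$$1\wedge|g|\log m\ge\frac{|g|}{\theta_I}(1\wedge\theta_I\log m).$$
The last term of (4.8) is $\mathrm o(\tau)$, so $\varepsilon_I\ge c(1\wedge\theta_I\log m)$. It follows that $\theta_I^p\le C\varepsilon_I(H^p+H^{p-1}/\log m)$. Summing over these cells,
$$\int_{|g|>\tau}|g|^p\le C\varepsilon\Big(H^p+\frac{H^{p-1}}{\log m}\Big).\tag{4.9}$$

• *Conclusion.* By (2.1), $H\le Cr^{s'/s}$. If $r\ge r_0$, then also $\tau^{p-1}\le Cr^{(p-1)s'/s}/\log m$. It is here that we use $p>1$. Adding (4.7) and (4.9) gives
$$r^p\le C\Big(\|u\|_p^p+\varepsilon\,r^{ps'/s}+\frac{\varepsilon}{\log m}\,r^{(p-1)s'/s}\Big).$$
Now $p-ps'/s=1/s$ and $p-(p-1)s'/s=(s+1-1/p)/s$. Whichever term on the right is the largest, we obtain
$$r\le C\big(\Delta(f,\xi)+\rho_s\big).$$
This also holds when $r<r_0$. Together with (4.3) and (4.6), it proves Proposition 2. $\square$

## Appendix A

We write $E,E'$ for $E_\sigma,E_{\sigma'}$, and $P,P'$ for the corresponding laws. Both lemmas are trivial if $\theta=0$, so we assume $\theta>0$. For a set $B$ of indices, $\operatorname{osc}_Bx=\max_Bx_i-\min_Bx_i$.

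For $F\in\mathscr L_n$, an integer $\ell\ge1$ and $x\in\mathbb R^{n\ell}$, define
$$F^{[\ell]}(x)=\frac1\ell\sum_{u=1}^{\ell}F\big(\ell^{-1/2}(x_u,x_{u+\ell},\dots,x_{u+(n-1)\ell})\big).$$
This function is invariant and takes values in $[0,1]$. By Brownian scaling and invariance, $EF^{[\ell]}=EF$ and $E'F^{[\ell]}=E'F$. Each coordinate is used exactly once, so
$$|F^{[\ell]}(x)-F^{[\ell]}(y)|\le\frac1{n\ell}\sum_{i=1}^{n\ell}\Big(1\wedge\frac{|x_i-y_i|}{\sqrt\ell}\Big).\tag{A.1}$$

### A.1. Proof of Lemma 1

Let $\kappa(n)=\sup\{E'F-EF:F\in\mathscr L_n\}\le1$. Averaging over blocks shows that $\kappa$ is nondecreasing along powers of two. The functions $\frac12\pm\frac14\cos(x_2-x_1)$ belong to $\mathscr L_2$, whence
$$\kappa(n)\ge\tfrac14\big|e^{-\sigma^2/2}-e^{-\sigma'^2/2}\big|\ge\theta/15.\tag{A.2}$$

• *Doubling the number of scales.* Let $n\ge n_0$, where $n_0$ is a large absolute power of two. Let $h$ be a power of two in $[\log^2n,2\log^2n]$, and put
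$$\ell=nh^6,\qquad n^*=n\ell=n^2h^6.$$
Take $F\in\mathscr L_n$ with $\delta=E'F-EF\ge0$.

Cut $\{1,\dots,n^*\}$ into groups $B$, each made of $h^3$ consecutive blocks of length $n$. Let $T_B(x)$ be the average of $F$ over the blocks of $B$, and let $\bar T$ be the average of the $T_B$. Set
$$T=\frac{\bar T+F^{[\ell]}}{1+\delta+3/h},\qquad\text{so that}\qquad E'T-ET=\frac{2\delta}{1+\delta+3/h}.$$

Let $G$ be the set of $x\in\mathbb R^{n^*}$ such that, for every group $B$,
$$\operatorname{osc}_Bx\le\sqrt\ell/h\qquad\text{and}\qquad EF-1/h\le T_B(x)\le E'F+1/h.$$
Since $\ell/h^2=h\,\#B$ and the steps have variance at most $4$, the first condition fails with probability at most $2e^{-h/32}$. By Hoeffding's inequality, the second fails with probability at most $2e^{-2h}$. Both bounds hold under $P$ and under $P'$, so
$$P(G^c)\vee P'(G^c)\le4n^*e^{-h/32}<1.\tag{A.3}$$

• *The function $T$ is 1-Lipschitz on $G$.* Let $x,y\in G$ and $D=x-y$. Let $d_B$ and $e_B$ be the averages over $i\in B$ of $1\wedge|D_i|$ and of $1\wedge(|D_i|/\sqrt\ell)$. By (A.1), it is enough to show that, for each group,
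$$|T_B(x)-T_B(y)|+e_B\le(1+\delta+3/h)\,d_B.\tag{A.4}$$

Suppose first that $|D_i|\ge1$ throughout $B$. Then $d_B=1$, while $e_B\le1$ and $|T_B(x)-T_B(y)|\le\delta+2/h$. So (A.4) holds.

Otherwise, the bound on the oscillations gives $|D_i|\le1+2\sqrt\ell/h\le3\sqrt\ell/h$ throughout $B$. As $\sqrt\ell\ge h$, it follows that
$$|D_i|/\sqrt\ell\le(3/h)(1\wedge|D_i|).$$
Thus $e_B\le3d_B/h$. Also $|T_B(x)-T_B(y)|\le d_B$, because $F\in\mathscr L_n$. So (A.4) holds again.

• *Extension.* Define
$$F^*(x)=\inf_{y\in G}\{T(y)+d(x,y)\}.$$
This function is 1-Lipschitz for $d$ and equals $T$ on $G$. It is invariant, because $T$ and $G$ are. Its oscillation is at most $1$, so it belongs to $\mathscr L_{n^*}$ after a constant is added.

The oscillation of $T$ is at most $2$, so $|F^*-T|\le3$ everywhere. The Cauchy–Schwarz inequality, (2.2) and (A.3) give
$$|(E'-E)(F^*-T)|\le3\int_{G^c}|\mathrm dP'-\mathrm dP|\le3\theta\sqrt{n^*}\Big(\sqrt{P(G^c)}+\sqrt{P'(G^c)}\Big)\le12\,\theta\,n^*e^{-h/64}.$$
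The factor $\theta$ matters here: by (A.2), the right-hand side is at most $\kappa(n)/h$ for an $n_0$ which does not depend on $\theta$. Letting $\delta$ tend to $\kappa(n)$, and using $\kappa\le2\kappa/(1+\kappa)$, we obtain
$$\kappa(n^*)\ge\Big(1-\frac4h\Big)\frac{2\kappa(n)}{1+\kappa(n)}.\tag{A.5}$$

• *Iteration.* Define $n_{j+1}=n_j^*$, with corresponding parameters $h_j$. We have
$$\log n_{j+1}=2\log n_j\,\Big(1+\frac{3\log h_j}{\log n_j}\Big),\qquad\log n_j\ge2^j\log n_0.$$
Hence the series $\sum\log h_j/\log n_j$ and $\sum1/h_j$ converge. It follows that $\log n_j\le C2^j$, and that $A=\prod_j(1-4/h_j)^{-1}$ is finite.

For $z_j=1/\kappa(n_j)$, (A.5) reads $z_{j+1}\le(1-4/h_j)^{-1}(1+z_j)/2$. By induction and (A.2),
$$z_j\le A(1+2^{-j}z_0)\le A\big(1+15\cdot2^{-j}/\theta\big).$$
Therefore $\kappa(n_j)\ge c(1\wedge\theta\log n_{j+1})$. Monotonicity gives the lemma for $n_j\le n<n_{j+1}$, and (A.2) gives it for $n<n_0$. $\square$

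### A.2. Proof of Lemma 2

Let $C_0\ge1$ be an absolute constant, to be chosen below.

• *The case $\theta\log n\le C_0$.* Take $F$ from Lemma 1, and put $\Phi=F$ and $\Phi'=1-F$. The proportion of coincidences is at most $1-d(x,y)\le F(x)+1-F(y)$. Moreover
$$E\Phi+E'\Phi'\le1-(c_1/C_0)\,\theta\log n\le n^{-c_1\theta/C_0}.$$

• *A tree of intervals.* Now let $\theta\log n>C_0$. Lemma 1, applied with length $L=2^{\lceil1/\theta\rceil}$, gives $F\in\mathscr L_L$ with $E'F-EF\ge3\gamma$, where $\gamma>0$ is absolute.

Let $h$ be a large absolute power of two, and put $\beta=Lh^2$ and $J=\lfloor\log n/\log\beta\rfloor$. Since $\log\beta\le C/\theta$, we have $J\ge c\,\theta\log n$ if $C_0$ is large. It is enough to construct $\Phi$ and $\Phi'$ on $\mathbb R^{\beta^J}$, and then to average them over blocks of that length.

Regard $\{1,\dots,\beta^J\}$ as the leaves of the $\beta$-adic tree of intervals. Let $I$ be a node whose children have length $\beta^j$, and put $\ell=h\beta^j$. Cut $I$ into $h$ segments $\Sigma$ of length $L\ell$. Each segment is a union of children of $I$.

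Let $U_\Sigma(x)=F^{[\ell]}(x_\Sigma)$. Let $O_\Sigma(x)$ be the average of $1\wedge(\operatorname{osc}_Bx/\sqrt\ell)$ over the children $B\subset\Sigma$. Under both laws, the mean of $O_\Sigma$ is at most $4/\sqrt h$.

If $x$ and $y$ coincide somewhere in $B$, then $|x_i-y_i|\le\operatorname{osc}_Bx+\operatorname{osc}_By$ on $B$. So, by (A.1), the proportion of children in $\Sigma$ which contain no coincidence is at least
$$U_\Sigma(y)-U_\Sigma(x)-O_\Sigma(x)-O_\Sigma(y).\tag{A.6}$$

Call $I$ *bad for $x$*, respectively *bad for $y$*, if
$$\sum_\Sigma\big(U_\Sigma(x)-EF+O_\Sigma(x)\big)>\gamma h,\qquad\text{respectively}\qquad\sum_\Sigma\big(E'F-U_\Sigma(y)+O_\Sigma(y)\big)>\gamma h.$$
If $I$ is bad for neither, (A.6) shows that at most $(1-\gamma)\beta$ of its children contain a coincidence.

• *Few leaves have many bad ancestors.* Fix a leaf $u$, with ancestors $I_1\subset\dots\subset I_J$, and put $I_0=\{u\}$. Each term in the sums above is at most $2$. Hence, if $I_j$ is bad for $x$, the sum over the $h-1$ segments not containing $u$ exceeds $\gamma h-2$. Call this last event $\Omega_j$.

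Under $P$, that sum has independent terms, mean at most $4\sqrt h$ and variance at most $h$. By Chebyshev's inequality we can fix $h$ so that $P(\Omega_j)\le2^{-8}$. The event $\Omega_j$ involves only increments inside $I_j\setminus I_{j-1}$, so the events $\Omega_1,\dots,\Omega_J$ are independent. The probability that at least $J/4$ of them occur is at most $2^J\cdot2^{-2J}=2^{-J}$.

Let $\Psi(x)$ be the proportion of leaves having at least $J/4$ ancestors which are bad for $x$. We have shown that $E\Psi\le2^{-J}$. In the same way, the corresponding function $\Psi'(y)$ satisfies $E'\Psi'\le2^{-J}$. Both functions are invariant. They are lower semicontinuous, since badness is an open condition.

• *Counting the other coincidences.* Suppose that $x$ and $y$ coincide somewhere. Descend from the root, choosing at each step uniformly among the children which contain a coincidence.

A coincidence counted neither by $\Psi(x)$ nor by $\Psi'(y)$ has at least $J/2$ ancestors which are bad for neither vector. It is therefore reached with probability at least $\beta^{-J}(1-\gamma)^{-J/2}$. These probabilities add up to at most $1$, so such leaves form a proportion at most $(1-\gamma)^{J/2}$ of all leaves.

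We may thus take $\Phi=1\wedge\big(\Psi+(1-\gamma)^{J/2}\big)$ and $\Phi'=\Psi'$. For $C_0$ large and $c_2$ small,
$$E\Phi+E'\Phi'\le2^{1-J}+(1-\gamma)^{J/2}\le n^{-c_2\theta}.\qquad\square$$
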